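# Blind Collaborative Relaying with Feedback: Sharp Convergence Rates for Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-decentralized federated learning over intermittent uplinks, where the parameter server (PS) observes only a sum of transmissions and no node is told which uplinks succeeded. The collaborative relaying theorem of Yemini et al. has a leading error term of order $S/R$ after $R$ rounds, where $S$ depends on the connectivity. Under the same assumptions, we remove connectivity from the leading term. It becomes $\sigma^2/(\mu^2n\mathcal TR)$ up to a factor arbitrarily close to one, which is optimal even with perfect links, and all other terms decay exponentially. We also give a closed formula for the number of rounds that data heterogeneity costs, with a lower bound for all linear protocols. For large networks of small, weakly connected components, the two bounds agree in the leading constant.

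## I. Introduction

In federated learning (FL), $n$ clients train a shared model through a PS. Blockages of wireless uplinks prevent some of their updates from arriving. Yemini, Saha, Ozfatura, Gündüz and Goldsmith [1] address this with collaborative relaying (ColRel), in which every client uploads a weighted combination of the updates in its neighborhood. Their PS is *blind*: it uses only the sum of the received signals. Their clients do not know the link states either. For smooth, strongly convex losses, their main theorem bounds the mean squared error after $R$ rounds by

$$O\big(\|x^{(0)}-x^\star\|^2/R^2+S/R\big),$$

where $S$ is a variance determined by the relay weights and the uplink probabilities.

Optimizing the weights reduces $S$ but in general leaves it positive. We show that the term $S/R$ can be removed by using the downlink as feedback, and we determine how long its removal takes.

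- **Upper bound.** Theorem 1 gives a blind linear algorithm in which the effect of blockages decays exponentially. Its remaining $1/R$ term has the optimal constant on every network (Corollary 1). No bound on heterogeneity is assumed.
- **Lower bound.** Suppose component $k$ of the client graph holds a fraction $w_k$ of the clients, and its uplink odds $p_j/(1-p_j)$ sum to $\rho_k$. Theorem 2 shows that, up to an additive $2/\min_k\rho_k$, every linear protocol needs

$$R^\star(\Delta)=\sum_k\frac1{\rho_k}\,\phi\Big(\frac{w_k^2}{\Delta}\Big),\qquad \phi(u)=\begin{cases}u,&u\le1,\\ 1+\ln u,&u>1,\end{cases}\tag{1}$$

  rounds to reach normalized error $\Delta$.
- **Sharpness.** Corollary 2 gives conditions under which the algorithm uses $(1+o(1))R^\star(\Delta)$ rounds, for any fixed condition number.

*Related Works.* The closest results are [1] and its extended version [2], whose analysis assumes homogeneous data. Unbiased gradient codes for heterogeneous stragglers also give $1/R$ bounds with connectivity-dependent constants [3]. Control variates, memory and gradient tracking handle heterogeneity under partial participation [4]–[6], in semi-decentralized networks [7], and over the air [8]. Unknown availability probabilities are treated in [9]. In [4]–[9], the PS or the client itself knows whether that client took part in a round. This information is unavailable here.

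We borrow gradient snapshots from SVRG [10], and from DIANA [11] the idea of learning control variates from noisy differences. Our calibration step is a randomized relative of the feedback codes of Schalkwijk and Kailath [12], Ozarow [13] and Kramer [14]. Treating a random gain as signal-dependent noise is standard in networked control [15]. The last step of our lower bound adapts dependence balance [16], which was applied to linear feedback codes in [17]. A threshold below which feedback is useless appears, for two Gaussian sources, in [18]. Those coding results concern the recovery of individual messages or sources, whereas our PS needs only the minimizer of a sum.

*Paper Organization.* Sec. II describes the model and the algorithm, and Sec. III states its convergence rate. Sec. IV optimizes the rate and states the lower bound. Sec. V works out examples, and Sec. VI concludes. Proofs are in the appendices.

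## II. System Model for Collaborative Relaying

Client $i\in[n]$ has a loss $f_i:\mathbb R^d\to\mathbb R$. The PS seeks the minimizer $x^\star$ of $f=\frac1n\sum_if_i$, starting from $x^{(0)}=0$.

### A. Communication Model

We use the model of [1]. Clients are the vertices of an undirected graph $G$, possibly disconnected, with neighborhoods $\mathcal N_i$. In each round, the PS broadcasts a vector. Each client then evaluates up to $\mathcal T$ stochastic gradients, exchanges a vector with each neighbor, and transmits a vector $\tilde v_j\in\mathbb R^d$. The PS receives

$$y=\sum_j\tau_j\tilde v_j,\qquad \tau_j\sim\mathrm{Bern}(p_j).$$

The $\tau_j$ are independent across clients and rounds, and independent of the data. The $p_j$ are known, but the $\tau_j$ are not revealed to any node. Our PS broadcasts the last received sum $y$, and the nodes share a random seed.

As in [1], fix weights $\alpha_{ji}\ge0$, vanishing unless $j\in\mathcal N_i\cup\{i\}$, such that

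$$\sum_jp_j\alpha_{ji}=1\quad\text{for all }i.\tag{2}$$

The variance parameter of [1] equals $S=\sum_jp_j(1-p_j)(\sum_i\alpha_{ji})^2$.

### B. Clusters and Snapshots

Partition the clients into connected clusters $C_1,\dots,C_K$, each containing a client with $p_j>0$. By (2), the connected components of $G$ are one such partition. Suppose each cluster has a spanning tree of depth at most $D$. Define

$$w_k=\frac{|C_k|}n,\qquad \rho_k=\sum_{j\in C_k}\frac{p_j}{1-p_j},\qquad c_k=1+\frac1{\rho_k},\qquad \Lambda=\sum_kc_k.$$

For $j\in C_k$, let $\beta_j=1/(\rho_k(1-p_j))$. If $\rho_k=\infty$, instead put $\beta_j=1$ at one client with $p_j=1$, and zero elsewhere in the cluster.

Cluster $k$ *sends* $e$ if each $j\in C_k$ transmits $\beta_je$. The PS then receives the contribution $\xi_ke$, where $\xi_k=\sum_{j\in C_k}\tau_j\beta_j$ has mean $1$, variance $1/\rho_k$ and second moment $c_k$.

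A *snapshot* at a model $z$ takes $b+2D$ rounds. Client $i$ averages $b\mathcal T$ stochastic gradients at $z$ to obtain $u_i$. Each cluster then computes and distributes $U_k=|C_k|^{-1}\sum_{i\in C_k}u_i$ along its tree.

Cluster $k$ also stores a control variate $h_k$, and we write $e_k=U_k-h_k$. All nodes store $\bar h=\sum_kw_kh_k$.

### C. Calibration through the Downlink

*Calibration* reduces the residuals $e_k$. Its inputs are scales $q_k>0$ and targets $\vartheta_k\ge0$. It lasts $t_c=\lceil\sum_kc_k\vartheta_k\rceil$ rounds and uses the gains $\gamma_k=\vartheta_k/t_c$.

In each round, the seed supplies fresh independent uniform signs $\chi_k\in\{\pm1\}$. All clusters simultaneously send $\chi_k\sqrt{\gamma_k/q_k}\,e_k$. After the broadcast of $y$, they update

$$h_k\leftarrow h_k+\chi_k\sqrt{\gamma_kq_k}\,y,\qquad q_k\leftarrow e^{-\gamma_k}q_k.\tag{3}$$

The resulting change in $\bar h$ is a known scalar multiple of $y$. Thus every node tracks $\bar h$ exactly, without knowing which uplinks succeeded.

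### D. Collaborative Relaying and PS Aggregation

A *frame* at a model $x$ lasts $a+b-1$ rounds. In round $t\le a$, client $i$ averages $\mathcal T$ stochastic gradients at $x$ to obtain $g_i^t$. Let $\mathcal W_t=[a]\cap(t-b,t]$. In every round of the frame, client $i$ shares $v_i^t$ with its neighbors and client $j\in C_k$ transmits $\tilde v_j^t$, where

$$v_i^t=\frac1b\sum_{t'\in\mathcal W_t}(g_i^{t'}-u_i),\qquad \tilde v_j^t=\frac1n\sum_i\alpha_{ji}v_i^t+\mathbb 1_{\{t\le a\}}\beta_jw_ke_k.\tag{4}$$

The window spreads each sample over $b$ uplink attempts. From the received sums $y^t$, all nodes form

$$\hat g=\bar h+\frac1a\sum_ty^t.$$

**Algorithm 1 (ColRel-FB: collaborative relaying with feedback).**

*Input:* $\boldsymbol\lambda\in[0,\infty)^K$, $\varepsilon\in(0,1]$, and integers $a,b,l_0\ge1$ and $J_0\ge0$.

Set $x=x^{(0)}$, $h_k=0$ and $J=\lceil\lambda_{\max}\rceil$. For each stage $m=-J_0,\dots,J$:

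1. Take a snapshot at $x$.
2. If $m\ge1$, calibrate with $q_k=e^{-\lambda_k(m-1)/J}$ and $\vartheta_k=\lambda_k/J+\varepsilon$.
3. For $l=1,\dots,3l_0$, run a frame at $x$ and set $x\leftarrow x-\hat g/(\mu(l_0+l))$. In stage $J$, continue this descent indefinitely.

We write $x^{(R)}$ for the model at the PS after $R$ rounds.

## III. Convergence Analysis

### A. Unbiasedness and Contraction

The gradient estimate is unbiased whatever the values of the control variates.

**Lemma 1.** Condition on the history before a frame and on its gradient samples. Then $\hat g$ has mean $\frac1{an}\sum_{t\le a}\sum_ig_i^t$ and total variance $a^{-2}\sum_{t,j}p_j(1-p_j)\|\tilde v_j^t\|^2$.

Calibration contracts each residual at a prescribed rate, despite interference from the other clusters.

**Lemma 2.** Suppose $\mathbb E\|e_k\|^2\le Zq_k$ for all $k$, where the $q_k$ are the input scales. After calibration, $\mathbb E\|e_k\|^2\le Ze^{-\vartheta_k}q_k$ for all $k$.

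### B. Expected Suboptimality Gap

The assumptions are those of [1].

**Assumption 1.** Every $f_i$ is $L$-smooth.

**Assumption 2.** Each stochastic gradient uses a fresh sample, is unbiased for $\nabla f_i$, and has variance at most $\sigma^2$.

**Assumption 3.** Every $f_i$ is $\mu$-strongly convex.

Let $\kappa=L/\mu$ and $g_k^\star=|C_k|^{-1}\sum_{i\in C_k}\nabla f_i(x^\star)$. We measure heterogeneity by $\zeta=\max_k\|g_k^\star\|$. Define

$$s(\boldsymbol\lambda)=\sum_k\frac{w_k^2}{\rho_k}e^{-\lambda_k},\qquad \bar s=\max\Big\{\frac S{n^2},\,e^{\lambda_{\max}}s(\boldsymbol\lambda)\Big\},\qquad \delta=\frac{\varepsilon^{3/2}}{60}.$$

Given any integer $b\ge1$, set

$$a=\Big\lceil\frac b\delta\Big\rceil,\qquad l_0=\Big\lceil\max\Big\{\kappa,\frac{\kappa^2\bar s}{\delta^2a}\Big\}\Big\rceil,$$

$$\Gamma=b+2D+1+4al_0,\qquad \nu^2=\frac{\sigma^2}{\mathcal T}\max\Big\{\frac1n,\frac{\bar s}{\delta^2b}\Big\}.$$

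The algorithm does not need to know $\sigma$, $\zeta$ or $\|x^{(0)}-x^\star\|$.

**Theorem 1.** Under Assumptions 1–3 and condition (2), ColRel-FB begins its last descent after

$$R_0\le\sum_kc_k\lambda_k+\varepsilon J\Lambda+(J_0+J+1)\Gamma\tag{5}$$

rounds. For every $r\ge1$,

$$\mathbb E\|x^{(R_0+r)}-x^\star\|^2\le\frac{1+\varepsilon}r\left[\frac{\nu^2+\zeta^2s(\boldsymbol\lambda)}{\mu^2}+4^{-J_0}\Gamma\|x^{(0)}-x^\star\|^2\right].\tag{6}$$

Choosing the parameters for a given horizon yields the following bound.

**Corollary 1.** Take the components of $G$ as clusters, and $b=\max\{1,\lceil S/(n\delta^2)\rceil\}$. Compute $\Gamma$ with $\bar s=S/n^2$, so that

$$\Gamma=O_\varepsilon\big(D+\kappa(1+S/n)+\kappa^2S/n^2\big).$$

For every $R\ge6\Gamma/\varepsilon$, ColRel-FB can be tuned to satisfy

$$\mathbb E\|x^{(R)}-x^\star\|^2\le\frac{(1+\varepsilon)^2\sigma^2}{\mu^2n\mathcal TR}+\frac{11S\zeta^2}{\mu^2n^2R}\,e^{-\frac{\varepsilon R}{12(\Lambda+\Gamma)}}+3\|x^{(0)}-x^\star\|^2e^{-\frac{\varepsilon R}{6\Gamma}}.\tag{7}$$

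If $G$ is connected, then $\zeta=0$ and the middle term vanishes.

For comparison, the $1/R$ terms in [1] are of order

$$\frac{\sigma^2S}{\mu^2n^2R}+\frac{\kappa^2\sigma^2(\mathcal T-1)^2}{n\mathcal TR},$$

and the initial error there decays as $R^{-2}$.

The leading constant in (7) is optimal among all algorithms. Take $f_i(x)=\frac\mu2(x-\theta)^2$ with $|\theta|\le1$ and Gaussian gradient noise. All gradients together amount to $n\mathcal TR$ samples from $N(\theta,\sigma^2/\mu^2)$. By the van Trees inequality [19], any estimator based on them has worst-case error at least $(\mu^2n\mathcal TR/\sigma^2+\pi^2)^{-1}$.

**Remark 1.** No deterministic choice of step sizes gives (7) for ColRel itself. Let $G$ have no edges, $p_i=p<1$ and $\mathcal T=1$. Take $f_i=\frac\mu2\|x-\theta_i\|^2$ with $\mu\|\theta_i-x^\star\|=\zeta$ and $x^\star\ne0$, and let the gradient variance be exactly $\sigma^2$.

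The ColRel gradient estimate then has variance at least $v=(\sigma^2+(1-p)\zeta^2)/(np)$ at every point. Its errors $E_r$ therefore satisfy

$$E_{r+1}\ge\min_\eta\{(1-\mu\eta)^2E_r+\eta^2v\}=(E_r^{-1}+\mu^2/v)^{-1},$$

so $E_R\ge(E_0^{-1}+\mu^2R/v)^{-1}$. The bound printed in [1] is $O(R^{-2})$ when $\sigma=0$. This example shows that it needs an additional hypothesis, such as the homogeneity assumed in [2]. Theorem 1 needs none.

## IV. Optimizing the Calibration

Consider exact gradients, and normalize $\zeta=\mu$. Apart from the slack and overhead terms, Theorem 1 reaches error $\Delta$ in

$$\widehat R(\Delta)=\min_{\boldsymbol\lambda\ge0}\Big\{\sum_kc_k\lambda_k+\frac{s(\boldsymbol\lambda)}\Delta\Big\}\tag{8}$$

rounds. Since $\min_{\lambda\ge0}(\lambda+ue^{-\lambda})=\phi(u)$, replacing $c_k$ by $1/\rho_k$ in (8) gives exactly $R^\star(\Delta)$. The minimizer of that problem is the reverse water-filling rule

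$$\lambda_k=\big(\ln(w_k^2/\Delta)\big)^+.\tag{9}$$

Hence $R^\star\le\widehat R\le(1+\rho_{\max})R^\star$, and the two coincide when $\Delta\ge\max_kw_k^2$.

We now compare with every *linear protocol*. In such a protocol, each query, message and output is a linear function of the vectors its node has obtained so far. The coefficients are arbitrary matrices. They may depend on the network, the round and the shared seed, but not on the data or the link states. Memory, downlink size and the size of messages between neighbors are unrestricted. This class contains ColRel and ColRel-FB, and allows momentum, multi-hop forwarding, time division and linear sketching.

**Theorem 2.** Let $C_1,\dots,C_K$ be nonempty sets of clients. Let $\mathcal B_1,\dots,\mathcal B_K$ be disjoint sets such that $\mathcal B_k$ contains every client within $R$ hops of $C_k$. Put $w_k=|C_k|/n$ and $\rho_k=\sum_{j\in\mathcal B_k}p_j/(1-p_j)$, and assume $0<\rho_k<\infty$.

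Let $\theta_1,\dots,\theta_K$ be random vectors, independent of the links and the seed, with $\mathbb E\theta_k\theta_l^\top=\mathbb 1_{\{k=l\}}I/d$. Give client $i\in C_k$ the loss $\frac\mu2\|x-\theta_k\|^2$, and every other client the loss $\frac\mu2\|x\|^2$.

If an $R$-round linear protocol with exact gradients has $\mathbb E\|\hat x-x^\star\|^2\le\Delta$, then

$$R\ge R^\star(\Delta)-\frac2{\rho_{\min}}\qquad\text{and}\qquad R\ge\frac{\widehat R(\Delta)-2/\rho_{\min}}{1+2\ln(1+\rho_{\max})}.\tag{10}$$

For every $R$, one may take $C_k=\mathcal B_k$ to be the components of $G$.

Consider first the *averaging problem*, where $f_i=\frac\mu2\|x-\theta_i\|^2$ and $\|\theta_i\|\le1$. Let $U_k$ be the component means of the $\theta_i$. Calibrate once with $q_k=1$ and $\vartheta_k=\lambda_k$, and then send $w_ke_k$ for $r$ rounds. By Lemma 2, $\bar h$ plus the average received sum has error at most $s(\boldsymbol\lambda)/r$. Thus, on every network with finite $\rho_k$, the optimal number of rounds for linear averaging lies in

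$$\big[\,R^\star(\Delta)-2/\rho_{\min},\ \ \widehat R(\Delta)+2D+3\,\big].\tag{11}$$

For general losses, take the components as clusters and let $d\ge K$. Let $R_{\rm lin}(\Delta)$ be the least number of rounds in which a linear protocol guarantees error $\Delta$ on all problems that satisfy Assumptions 1–3 with $\sigma=0$, $\zeta\le\mu$ and $\|x^\star\|\le1$.

**Corollary 2.** Fix $\kappa$, $n_0$ and $c$. Let $n\to\infty$ along networks whose components have at most $n_0$ clients and whose uplinks satisfy $p/c\le p_i\le p\le1/2$, where $p$ may depend on $n$. If $\Delta=o(1/(n\log n))$, then

$$(1-o(1))R^\star(\Delta)\le R_{\rm lin}(\Delta)\le(1+\rho_{\max}+o(1))R^\star(\Delta).$$

Moreover, $R_{\rm lin}(\Delta)\sim R^\star(\Delta)$ if $p\to0$, or if $\Delta\ge\max_kw_k^2$. ColRel-FB attains these upper bounds.

Without calibration, the cost in (8) is $s(\mathbf 0)/\Delta$. When the components are cliques, $s(\mathbf 0)$ is the minimum of $S/n^2$, attained at $\alpha_{ji}=\beta_j$ (see Appendix B). For such networks, the variance minimized in [1] determines the optimal cost down to error $\max_kw_k^2$. Below that level, each component's cost turns logarithmic once $\Delta<w_k^2$.

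## V. Examples

**No client links.** With $p_i=p$,

$$R^\star(\Delta)=\frac{n(1-p)}p\,\phi\Big(\frac1{n^2\Delta}\Big).$$

The table evaluates the formulas for $n=100$ and $p=0.2$, where the additive terms in (11) are $-8$ and $+3$.

| $\Delta$ | $R^\star(\Delta)$ | $\widehat R(\Delta)$ | No calibration |
|---|---|---|---|
| $10^{-4}$ | 400 | 400 | 400 |
| $10^{-6}$ | 2,242 | 2,691 | 40,000 |
| $10^{-8}$ | 4,084 | 4,994 | 4,000,000 |

With acknowledgments, each client could repeat $\theta_i/n$ until it is received, which gives averaging error at most $(1-p)^R$. For $p\le1/2$ and high accuracy, their absence therefore costs linear protocols a factor $\Theta(n)$.

**Ring.** Theorem 2 also constrains large connected networks. Let $p_i=p\in[n^{-2},n^{-1/2}]$ and $R_c=(n/p)^{1/3}$. Fix $\kappa$, and let $\sigma=0$, $\|x^\star\|\le1$ and $\|\nabla f_i(x^\star)\|\le2\mu$.

For $p^{-1/2}\le R\le R_c/6$, choose $K=\lfloor n/(3R)\rfloor$ arcs of length $R$ with disjoint $R$-neighborhoods, and unit vectors $\theta_k$. Then $w_k=R/n$ and $\rho_k=\Theta(Rp)$. Inequality (10) gives

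$$\phi\big(R^2/(n^2\Delta)\big)=O(pR^3/n)=O(1),$$

and hence $\Delta=\Omega(1/(npR))$.

Conversely, take arcs of length $\Theta(R_c)$ as clusters, with $\alpha_{ii}=1/p$, $b=\varepsilon=1$ and all $\lambda_k=J_0$. Then $\Lambda+\Gamma=O(R_c)$, so Theorem 1 gives error $O(e^{-\Omega(R/R_c)})$. On a ring, the $1/R$ regime thus ends at $(n/p)^{1/3}$ rounds, up to a logarithmic factor.

## VI. Conclusions

Broadcasting the received sum lets a blind PS reach the statistical accuracy of a perfectly connected system, even with heterogeneous data. The cost of heterogeneity for linear protocols is governed by (1). Compared with ColRel, the method uses mini-batches in place of local steps, and it needs a shared seed, cluster trees and $O(b)$ stored vectors per client.

Three limitations remain. The dependence of $\Gamma$ on $\kappa$ is not optimized. For fixed $\rho_{\max}$ and $\Delta<\max_kw_k^2$, the upper and lower constants differ. Finally, linearity is essential in Theorem 2, since a nonlinear protocol can encode identities in a noiseless real-valued signal and so create its own acknowledgments.

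## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* Each $t'\in[a]$ belongs to exactly $b$ windows, so $\sum_tv_i^t=\sum_{t\le a}(g_i^t-u_i)$. By (2) and $\mathbb E\xi_k=1$, the conditional mean of $\hat g$ is

$$\bar h+\frac1{an}\sum_{t\le a}\sum_i(g_i^t-u_i)+\sum_kw_k(U_k-h_k)=\frac1{an}\sum_{t\le a}\sum_ig_i^t.$$

The messages of a frame do not depend on its link states. Independence of those states gives the variance. ∎

*Lemma 2.* Consider one round, with current scales $q_k$. By (3), the new residual is

$$e_k'=(1-\gamma_k\xi_k)e_k-\sqrt{\gamma_kq_k}\sum_{l\ne k}\chi_k\chi_l\xi_l\sqrt{\gamma_l/q_l}\,e_l.$$

The fresh signs make all cross terms vanish in expectation, and the $\xi_l$ are independent of the residuals. Therefore

$$\mathbb E\|e_k'\|^2\le Zq_k\Big(\mathbb E(1-\gamma_k\xi_k)^2+\gamma_k\sum_{l\ne k}c_l\gamma_l\Big)=Zq_k\Big(1-2\gamma_k+\gamma_k\sum_lc_l\gamma_l\Big).$$

Since $\sum_lc_l\gamma_l\le1$, this is at most $Zq_ke^{-\gamma_k}$. Iterate over the $t_c$ rounds. ∎

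## Appendix B. Proofs of Theorem 1 and Corollary 1

Write $\|v\|_*=(\mathbb E\|v\|^2)^{1/2}$ and $X(x)=\mu\sqrt{al_0}\,\|x-x^\star\|_*$. The parameter choices give $s(\mathbf 0)\le\bar s$ and

$$\sqrt{\bar s}\,L\|x-x^\star\|_*\le\delta X(x),\qquad \sqrt{\bar s}\,\frac\sigma{\sqrt{b\mathcal T}}\le\delta\nu.\tag{12}$$

For a snapshot at $z$, put $Y=L\|z-x^\star\|_*+\sigma/\sqrt{b\mathcal T}$. Then

$$\|u_i-\nabla f_i(x^\star)\|_*\le Y,\qquad \|U_k-g_k^\star\|_*\le Y,\qquad \sqrt{\bar s}\,Y\le\delta(X(z)+\nu).\tag{13}$$

**Lemma 3.** Suppose a stage starts at $z$. Let $\omega^2=\sum_k\frac{w_k^2}{\rho_k}\|h_k-g_k^\star\|_*^2$, for the control variates used in its descent. If

$$M\ge X(z)\qquad\text{and}\qquad(1-6\delta)M\ge\sqrt{\nu^2+\omega^2},$$

then the model $x_l$ after $l\ge0$ frames satisfies $\|x_l-x^\star\|_*^2\le M^2/(\mu^2a(l_0+l))$. In particular, $X(x_{3l_0})\le M/2$.

*Proof.* The case $l=0$ is the hypothesis. Suppose the claim holds for $l-1$, so that $X(x_{l-1})\le M$. On the messages of frame $l$, consider the seminorm

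$$N(\tilde v)=\Big(\frac1a\sum_{t,j}p_j(1-p_j)\|\tilde v_j^t\|_*^2\Big)^{1/2}.$$

We bound it separately on the two summands in (4).

We have $|\mathcal W_t|\le b$ and $\sum_t|\mathcal W_t|=ab$. Since the fresh gradient noises are centered and orthogonal,

$$\frac1a\sum_t\|v_i^t\|_*^2\le\|\nabla f_i(x_{l-1})-u_i\|_*^2+\frac{\sigma^2}{b\mathcal T}.$$

By Minkowski's inequality, $\alpha_{ji}\ge0$, (12) and (13), the first summand has seminorm at most

$$\frac{\sqrt S}n\Big(L\|x_{l-1}-x^\star\|_*+Y+\frac\sigma{\sqrt{b\mathcal T}}\Big)\le4\delta M.$$

The second summand has seminorm

$$\Big(\sum_k\frac{w_k^2}{\rho_k}\|e_k\|_*^2\Big)^{1/2}\le\omega+\sqrt{\bar s}\,Y\le\omega+2\delta M.$$

Lemma 1 now gives

$$a\|\hat g-\nabla f(x_{l-1})\|_*^2\le\nu^2+(\omega+6\delta M)^2\le M^2.$$

For $\eta\le1/L$, the map $x\mapsto x-\eta\nabla f(x)$ is $(1-\eta\mu)$-Lipschitz, because $\frac12\|x\|^2-\eta f(x)$ is convex and $(1-\eta\mu)$-smooth. Put $t=l_0+l\ge\kappa$. Since $\hat g$ is unbiased given the past,

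$$\|x_l-x^\star\|_*^2\le\Big(1-\frac1t\Big)^2\frac{M^2}{\mu^2a(t-1)}+\frac{M^2}{\mu^2at^2}=\frac{M^2}{\mu^2at}.\qquad∎$$

*Proof of Theorem 1.* We have $a+b-1\le(1+\delta)a$, so a descent of $3l_0$ frames lasts at most $4al_0$ rounds. Each calibration lasts at most $1+\sum_kc_k(\lambda_k/J+\varepsilon)$ rounds. Adding the snapshots gives (5).

For $0\le m\le J$, let $q_{km}=e^{-\lambda_km/J}$, with $q_{k0}=1$. Define

$$s_m=\sum_k\frac{w_k^2q_{km}}{\rho_k},\qquad V_m^2=\zeta^2s_m+4^{-J_0}X(x^{(0)})^2+\frac{\varepsilon\nu^2}4,\qquad M_m=\frac{\sqrt{\nu^2+V_m^2}}{1-6\delta}.$$

Since $6\delta\le1/10$ and $\nu^2\le4V_m^2/\varepsilon$, we have $M_m\le2.5\,V_m/\sqrt\varepsilon$.

Let $z_m$ be the model at the start of stage $m$. Let $H_m=\max_k\|h_k-g_k^\star\|_*/\sqrt{q_{km}}$, evaluated during its descent. We prove by induction that, for $0\le m\le J$,

$$X(z_m)\le M_m,\qquad \sqrt{s_m}\,H_m\le V_m.\tag{14}$$

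Because $\omega\le\sqrt{s_m}H_m$, these inequalities allow Lemma 3 to be applied to stage $m$ with $M=M_m$.

*Base case.* Through stage $0$ we have $h_k=0$, so $H_0=\zeta$ and $\omega\le\zeta\sqrt{s_0}\le V_0$. For $m<0$, Lemma 3 gives $X(z_{m+1})\le\frac12\max\{X(z_m),M_0\}$. Hence

$$X(z_0)\le\max\{2^{-J_0}X(x^{(0)}),M_0\}=M_0.$$

*Induction step.* We have $s_{m-1}/e\le s_m\le s_{m-1}$. Lemma 3 therefore gives $X(z_m)\le M_{m-1}/2\le M_m$. By (13), the new snapshot satisfies $\sqrt{\bar s}\,Y\le2\delta M_m$.

Let $\underline q=e^{-\lambda_{\max}m/J}$. Before calibration,

$$\|e_k\|_*\le\big(H_{m-1}+Y/\sqrt{\underline q}\big)\sqrt{q_{k,m-1}}.$$

By Lemma 2, the same bound holds after calibration with $q_{k,m-1}$ replaced by $e^{-\varepsilon}q_{km}$. Using (13) once more,

$$H_m\le e^{-\varepsilon/2}H_{m-1}+2Y/\sqrt{\underline q}.$$

If $s_m=0$, the second claim in (14) is trivial. Otherwise, use

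$$\frac{s_m}{\underline q}\le e^{\lambda_{\max}}s(\boldsymbol\lambda)\le\bar s,\qquad \sqrt{s_m}\,H_{m-1}\le\sqrt{\frac{s_m}{s_{m-1}}}\,V_{m-1}\le V_m.$$

Since $e^{-\varepsilon/2}\le1-\varepsilon/3$, we obtain

$$\sqrt{s_m}\,H_m\le(1-\varepsilon/3)V_m+4\delta M_m\le(1-\varepsilon/3+\varepsilon/6)V_m\le V_m.$$

This proves (14).

*Last descent.* After $r$ rounds, $l=\lfloor r/(a+b-1)\rfloor$ frames are complete, so $a(l_0+l)\ge r/(1+\delta)$. Lemma 3 bounds the error by $(1+\delta)M_J^2/(\mu^2r)$.

Now use $s_J=s(\boldsymbol\lambda)$, $al_0\le\Gamma$, and

$$\frac{(1+\delta)(1+\varepsilon/4)}{(1-6\delta)^2}\le\frac{(1+\varepsilon/60)(1+\varepsilon/4)}{(1-\varepsilon/10)^2}\le1+\varepsilon.$$

The last inequality holds because its left side is convex on $[0,1]$, equals $1$ at $0$, and is below $2$ at $1$. This gives (6). ∎

*Proof of Corollary 1.* For a component $C_k$, condition (2) and the Cauchy–Schwarz inequality give

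$$|C_k|^2=\Big(\sum_{j\in C_k}p_j\sum_i\alpha_{ji}\Big)^2\le\rho_k\sum_{j\in C_k}p_j(1-p_j)\Big(\sum_i\alpha_{ji}\Big)^2$$

whenever $\rho_k<\infty$. Thus $s(\mathbf 0)\le S/n^2$, and $\bar s=S/n^2$ when all $\lambda_k$ are equal. The choice of $b$ gives $\nu^2=\sigma^2/(n\mathcal T)$. Take

$$\lambda_k=J=\Big\lfloor\frac{\varepsilon R}{12(\Lambda+\Gamma)}\Big\rfloor,\qquad J_0=\Big\lfloor\frac{\varepsilon R}{6\Gamma}\Big\rfloor.$$

Then $R_0\le2J(\Lambda+\Gamma)+(J_0+1)\Gamma\le\varepsilon R/2$, so $r=R-R_0\ge R/(1+\varepsilon)$. Substitute in (6). The constants follow from $4e<11$ and $16\Gamma/R<3$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Fix a value of the seed for which the error is at most $\Delta$. Multiply all $\theta_k$ by $\sqrt d$. The stacked vector $\theta\in\mathbb R^{Kd}$ then has second moment $I$, and by linearity the error is at most $d\Delta$.

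Let $P(t)$ be the error second-moment matrix of the best linear estimate of $\theta$ from $y^1,\dots,y^t$. Thus $P(0)=I$. Subscripts $kk$ denote $d\times d$ diagonal blocks.

*Step 1: one round.* Assume inductively that $P=P(t-1)\succ0$. Except through the PS, data travel one hop per round. The uplink message of $j\in\mathcal B_k$ is therefore $\Psi_j\theta_k$ plus a linear function of earlier sums, for a deterministic matrix $\Psi_j$. Messages of clients outside $\bigcup_k\mathcal B_k$ depend only on earlier sums.

With $\Phi_k=\sum_{j\in\mathcal B_k}p_j\Psi_j$, we can write

$$y^t=\sum_k\Phi_k\theta_k+(\text{a linear function of earlier sums})+z,\qquad z=\sum_j(\tau_j-p_j)\tilde v_j.$$

The noise $z$ is orthogonal to $\theta$ and to all earlier sums. By the definition of $P$, we have $\mathbb E\tilde v_j\tilde v_j^\top\succeq\Psi_jP_{kk}\Psi_j^\top$. Applying Cauchy–Schwarz to quadratic forms,

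$$\mathbb Ezz^\top\succeq\sum_k\sum_{j\in\mathcal B_k}p_j(1-p_j)\Psi_jP_{kk}\Psi_j^\top\succeq\sum_k\frac{\Phi_kP_{kk}\Phi_k^\top}{\rho_k}.$$

In particular, the range of each $\Phi_k$ lies in that of $\mathbb Ezz^\top$. Restrict to this range and whiten the noise. The resulting observation matrix $B=[B_1\ \cdots\ B_K]$ has at most $d$ rows and satisfies

$$\sum_kB_kP_{kk}B_k^\top/\rho_k\preceq I.\tag{15}$$

Write $F(t)=P(t)^{-1}$. Linear least squares gives

$$P(t)=P-PB^\top(I+BPB^\top)^{-1}BP,\qquad F(t)=F(t-1)+B^\top B.\tag{16}$$

Hence $P(t)\succ0$. Taking the trace in (15),

$$\sum_k\frac1{\rho_k}\operatorname{tr}\big[(F_{kk}(t)-F_{kk}(t-1))P_{kk}(t-1)\big]\le d.\tag{17}$$

*Step 2: summing over rounds.* Define

$$\lambda_k=-\frac1d\ln\det P_{kk}(R)\ge0,\qquad r=\frac1d\sum_k\frac{\operatorname{tr}[F_{kk}(R)P_{kk}(R)]-d}{\rho_k}.$$

By summation by parts, the sum over $t$ of the $k$th trace in (17) equals

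$$\operatorname{tr}[F_{kk}(R)P_{kk}(R)]-d+\sum_t\operatorname{tr}\big[F_{kk}(t)(P_{kk}(t-1)-P_{kk}(t))\big].$$

The Schur complement formula gives $F_{kk}(t)\succeq P_{kk}(t)^{-1}$, and (16) gives $P_{kk}(t-1)\succeq P_{kk}(t)$. Each term of the last sum is therefore at least

$$\operatorname{tr}[P_{kk}(t)^{-1}P_{kk}(t-1)]-d\ge\ln\det P_{kk}(t-1)-\ln\det P_{kk}(t).$$

These bounds telescope to $d\lambda_k$. Consequently,

$$r+\sum_k\lambda_k/\rho_k\le R.\tag{18}$$

*Step 3: the final error.* In this step, $P=P(R)$. Let $\Sigma$ have blocks $P_{kk}^{-1/2}P_{kl}P_{ll}^{-1/2}$, and put

$$\Xi=\Sigma+\Sigma^{-1}-2I\succeq0,\qquad \Omega=\operatorname{diag}(\rho_k^{-1}I_d).$$

The diagonal blocks of $\Sigma$ are identities, and $\operatorname{tr}(\Sigma^{-1})_{kk}=\operatorname{tr}(F_{kk}P_{kk})$. Hence $\operatorname{tr}(\Omega\,\Xi)=dr$.

Stack the blocks $w_kP_{kk}^{1/2}$ into a $Kd\times d$ matrix $Z$. Since $x^\star=\sum_kw_k\theta_k$ and the output is linear in the received sums,

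$$d\Delta\ge\operatorname{tr}(Z^\top\Sigma Z).$$

Let $W=Z^\top\Omega Z=\sum_kw_k^2P_{kk}/\rho_k$ and $O=\Omega ZW^{-1/2}$. Then $OO^\top=\Omega^{1/2}\Pi\,\Omega^{1/2}$ for an orthogonal projection $\Pi$ of rank $d$. Thus $OO^\top\preceq\Omega$ and $\operatorname{tr}(OO^\top)\le d/\rho_{\min}$. As $\Sigma^{-1}\preceq\Xi+2I$,

$$\operatorname{tr}(O^\top\Sigma^{-1}O)\le d\,(r+2/\rho_{\min}).$$

Minkowski's determinant inequality states that $\det^{1/d}$ is superadditive on positive definite $d\times d$ matrices. Together with the arithmetic–geometric mean inequality, it gives

$$\operatorname{tr}(O^\top Z)=\operatorname{tr}W^{1/2}\ge d\,(\det W)^{1/(2d)}\ge d\sqrt{s(\boldsymbol\lambda)}.$$

By Cauchy–Schwarz, $(\operatorname{tr}O^\top Z)^2\le\operatorname{tr}(Z^\top\Sigma Z)\operatorname{tr}(O^\top\Sigma^{-1}O)$. Therefore $s(\boldsymbol\lambda)/\Delta\le r+2/\rho_{\min}$. With (18),

$$\sum_k\frac{\lambda_k}{\rho_k}+\frac{s(\boldsymbol\lambda)}\Delta\le R+\frac2{\rho_{\min}}.\tag{19}$$

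The left side is at least $R^\star(\Delta)$, which proves the first bound.

*Step 4: dependence balance.* Return to the notation of Step 1. Let $Q=BPB^\top$, and let $E_k$ be the $k$th block row of $PB^\top$. Then $Q=\sum_kB_kE_k$. By Cauchy–Schwarz and (15), for all vectors $u,v$,

$$(u^\top Qv)^2\le\rho_{\max}\|u\|^2\sum_kv^\top E_k^\top P_{kk}^{-1}E_kv.$$

Hence $Q^2\preceq\rho_{\max}\sum_kE_k^\top P_{kk}^{-1}E_k$. Also, (16) and the inequality $-\ln(1-x)\ge x$ give

$$\ln\det P_{kk}(t-1)-\ln\det P_{kk}(t)\ge\operatorname{tr}\big[(I+Q)^{-1}E_k^\top P_{kk}^{-1}E_k\big].$$

List the logarithms of the eigenvalues of $I+Q$ over all rounds as $\ell_1,\dots,\ell_{Rd}$, padding with zeros if necessary. Summing the last inequality over $k$ and $t$,

$$\rho_{\max}\,d\sum_k\lambda_k\ge\sum_i\frac{(e^{\ell_i}-1)^2}{e^{\ell_i}}=\sum_i4\sinh^2(\ell_i/2).$$

By (16) and Fischer's inequality $\det P\le\prod_k\det P_{kk}$,

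$$\sum_i\ell_i=-\ln\det P(R)\ge d\sum_k\lambda_k.$$

Put $\bar\ell=\sum_k\lambda_k/R$. Convexity and monotonicity of $\sinh^2$ on $[0,\infty)$ yield

$$\rho_{\max}\bar\ell\ge4\sinh^2(\bar\ell/2)\ge\bar\ell\,(e^{\bar\ell/2}-1).$$

So $\sum_k\lambda_k\le2R\ln(1+\rho_{\max})$. Adding this to (19) proves the second bound. ∎

*Proof of Corollary 2.* Implied constants may depend on $\kappa$, $n_0$ and $c$. We have

$$\rho_k=\Theta(p),\qquad \Lambda=\Theta(n/p),\qquad s(\mathbf 0)=\Theta(1/(np)).$$

Concavity gives $\phi(tu)\le t\phi(u)$ for $t\ge1$. Thus $R^\star=\Theta\big(\frac np\phi(\frac1{n^2\Delta})\big)$, and in particular $(\log n)/p=o(R^\star)$.

*Lower bound.* Draw a uniformly random orthonormal frame $\theta_1,\dots,\theta_K$ and scale it by $t^{-1/2}$, where $t=1+\sum_kw_k^2=1+o(1)$. Every realization has $\|x^\star\|\le1$ and $\|\theta_k-x^\star\|\le1$, so it belongs to the problem class. By linearity and Theorem 2,

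$$R_{\rm lin}(\Delta)\ge R^\star(t\Delta)-2/\rho_{\min}\ge R^\star(\Delta)/t-O(1/p).$$

*Upper bound.* Fix $\varepsilon$. Use $\alpha_{ii}=1/p_i$, $b=1$ and the rule (9). Since $e^{\lambda_{\max}-\lambda_k}\le n_0^2$, we get $\bar s=O(1/(np))$ and $\Gamma=O_\varepsilon(1/p)$. Also, $J\le\phi(n_0^2/(n^2\Delta))$, so $J\Lambda=O(R^\star)$.

Choose the least $J_0$ with $4^{-J_0}\Gamma\le\varepsilon s(\boldsymbol\lambda)$. Since $s(\boldsymbol\lambda)\ge e^{-J}s(\mathbf 0)$, we have $J_0=O_\varepsilon(J+\log n)$. Hence $(J_0+J+1)\Gamma=o(R^\star)$.

By Theorem 1, $r=\lceil(1+\varepsilon)^2s(\boldsymbol\lambda)/\Delta\rceil$ suffices, and

$$R_0+r\le(1+O(\varepsilon)+o(1))R^\star+\sum_k\lambda_k.$$

The last sum is at most $\rho_{\max}R^\star$, and it is zero if $\Delta\ge\max_kw_k^2$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎
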